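\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\wce}{wce}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Sharp tails for re-weighted Monte Carlo integration]{Sharp tail estimates for re-weighted Monte Carlo integration on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

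\begin{abstract}
With optimized weights, $n$ independent uniform points on a closed $d$-dimensional manifold integrate the Sobolev space $H^s_p$, $s>d/p$, with worst case error $O((\log n/n)^{s/d})$ with high probability. We determine how far such confidence statements can be improved, including the leading constant. Let $1/p+1/q=1$, and let the failure probability $\delta\leq 1/2$ satisfy $\log(1/\delta)=o(n)$. For $1<p\leq 2$, and for $2<p<\infty$ if $s>d/q$, the $q$-th power of the best error bound is asymptotic to $m_n+\kappa^q(\log(1/\delta)/n)^{1+sq/d}$, where $m_n$ is the $q$-th moment of the error. For $p=1$ and nonnegative weights, the best bound is asymptotic to $\kappa(\log(n/\delta)/n)^{s/d}$. The constant $\kappa$ is given by a Euclidean shape optimization problem of Saint-Venant type and depends on the manifold only through its dimension and volume. For $1<p<\infty$ and $s\geq 1+1/p$, it is strictly larger for nonnegative than for real weights. We evaluate it in some cases, among them $H^2_2$ on the two-sphere with real weights.
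\end{abstract}

\maketitle

\section{Introduction}
A single random sample often has to serve for the integration of many functions. Let $x_1,\ldots,x_n$ be drawn independently from the normalized Riemannian measure $\mu$ of a closed manifold $\M$ of dimension $d$, and replace $\int_\M f\dd\mu$ with
\begin{equation*}
\sum_{j=1}^n w_jf(x_j).
\end{equation*}
Weights that are fitted to the sample can be far more accurate than $w_j=1/n$, cf.~\cite{Briol}. They cannot repair every sample, though. The smallest worst case error $e_n$ that weights can achieve in the Sobolev space $H^s_p(\M)$ is a random variable, and the reliability of the method is decided by its upper tail.

Ehler, Gr\"af, and Oates \cite{EGO} bounded $e_n$ by the $s$-th power of the covering radius, even for nonnegative weights. They deduced that all moments of $(n/\log n)^{s/d}e_n$ are bounded and that
\begin{equation}\label{eq:EGO}
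\Prob\Big(e_n\geq c_2\big(\tfrac{t\log n}{n}\big)^{s/d}\Big)\leq c_3\,n^{1-c_4t},\qquad t\geq c_1,
\end{equation}
with unspecified constants, see \cite[Corollaries 4.1 and 4.3]{EGO}. Computable versions for matrix manifolds are developed in \cite{SGL}, and high probability bounds for nonnegative weights in general reproducing kernel Hilbert spaces are given in \cite{Hayakawa,NSU}.

The closest later result is due to Krieg and Sonnleitner \cite{KS}. For real weights, $1<p<\infty$, and $1/p+1/q=1$, they showed that $e_n$ is comparable to the $s$-th power of the $L_{sq}$-norm of the distance to the sample. This removes the logarithm from the expected error, and it can be used to find the order of the logarithm of far tail probabilities. An equivalence up to constants cannot identify the decay constant, however, and it does not tell how likely $e_n$ is to exceed its typical value by, say, one percent.

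The present paper answers both questions by matching upper and lower bounds. In the Hilbert space case $p=2$, for any $s>d/2$, we prove
\begin{equation}\label{eq:intro}
\log\Prob\big(e_n^2\geq \E e_n^2+\tau_n\big)\sim-n\,(\tau_n/\kappa^2)^{\frac{d}{d+2s}}
\end{equation}
whenever $\tau_n\to0$ and $\tau_n\geq n^{-c}\,\E e_n^2$, for some fixed $c>0$. The right hand side is the cost of leaving one hole in the sample, and $\kappa$ measures the damage done by the worst shape of that hole. We obtain the analogue for $1<p<\infty$ and $s>\max\{d/p,d/q\}$. For $p=1$ and nonnegative weights, in contrast, \eqref{eq:EGO} already has the correct form: with $c_2=\kappa$, its left hand side equals $n^{1-t+o(1)}$ for every $t>1$. The tail also detects the sign constraint. For $p=2$, the decay constant in \eqref{eq:intro} is strictly smaller for nonnegative than for real weights if $s\geq 3/2$, and the ratio grows at least like $s^d$.

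That a rare event for random points is produced by one optimally shaped hole is familiar from the work of Donsker and Varadhan \cite{DV}. A related effect for power-weighted edge lengths of random graphs is proved in \cite{HW}. Unlike those lengths, the optimal cubature error is not a sum of local terms, since all weights are coupled and the norm is in general nonlocal.

We first bound the error of an arbitrary point set by the volume it leaves uncovered, with the best possible constant. The main step is to split the error into contributions of small cells. We then apply this splitting to random points, compare and evaluate the constants, and interpret the results for Bayesian integration.

\section{Preliminaries}
Throughout, $\M\subset\R^D$ is a smooth, connected, closed Riemannian manifold with dimension $d$, volume $V$, normalized measure $\mu$, and geodesic balls $B(x,r)$. We fix
\begin{equation*}
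1\leq p<\infty,\qquad \frac1p+\frac1q=1,\qquad s>\frac dp,\qquad a:=\frac sd+\frac1q .
\end{equation*}
With the Laplace--Beltrami operator $\Delta$ and $A:=(I-\Delta)^{s/2}$, the norm of $H^s_p(\M)$ is $\|f\|:=\|Af\|_{L_p(\mu)}$. Constants in $\lesssim$ may depend on $\M$, $s$, and $p$, and $\sim$ means that the ratio tends to one.

For $X=\{x_j\}_{j=1}^n\subset\M$, put
\begin{equation*}
\wce(\{(x_j,w_j)\}_{j=1}^n,H^s_p(\M)):=\sup_{\|f\|\leq1}\Big|\int_\M f\dd\mu-\sum_{j=1}^nw_jf(x_j)\Big|.
\end{equation*}
Let $e(X)$ be the infimum of this quantity, either over real or over nonnegative weights. We treat both cases at once by setting
\begin{equation*}
\Omega(f):=\begin{cases}\{f\neq0\}&\text{for real weights},\\ \{f>0\}&\text{for nonnegative weights}.\end{cases}
\end{equation*}
\emph{For $p=1$, we only consider nonnegative weights.}

Given an open set $Q\subset\M$, call $f\in H^s_p(\M)$ \emph{admissible} for $(X,Q)$ if $f$ vanishes outside $Q$ and $\Omega(f)\cap X=\emptyset$. Define
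\begin{equation*}
e(X,Q):=\sup\Big\{\int_\M f\dd\mu: f\text{ admissible for }(X,Q),\ \|f\|\leq1\Big\}.
\end{equation*}
This number is $\lesssim1$, depends on $X$ only through $X\cap Q$, and does not increase when points are added. We have
\begin{equation*}
e(X)=e(X,\M).
\end{equation*}
Here, $\geq$ holds because $\sum_jw_jf(x_j)\leq0$ for admissible $f$. Conversely, let $t<e(X)$. The cubature functionals form a finitely generated cone. Its sum with the dual ball of radius $t$ is convex, weak$^*$ closed, and does not contain $\mu$. A separating function of norm one is admissible and has integral larger than $t$.

The Euclidean counterpart of this supremum provides our constant.
\begin{definition}
Let $S$ be the smallest number such that
\begin{equation}\label{eq:S}
\int_{\R^d}u\dd x\leq S\,|\Omega(u)|^{a}\,\|(-\Delta)^{s/2}u\|_{L_p(\R^d)}
\end{equation}
for all continuous, compactly supported $u$ with $(-\Delta)^{s/2}u\in L_p(\R^d)$. For $p=1$, we allow $(-\Delta)^{s/2}u$ to be a finite measure and use its total variation. Put
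\begin{equation*}
\kappa:=V^{s/d}S.
\end{equation*}
We write $S^{\R}$ and $S^{\geq0}$ when the type of weights matters.
\end{definition}
Inequality \eqref{eq:S} is invariant under dilations. Clearly $S>0$, and Lemma \ref{lem:blowup} will show $S<\infty$. For $p=2$ and real weights, $S^2$ is the supremum of the torsional rigidity associated with $(-\Delta)^s$ over sets of unit volume, which is Saint-Venant's problem of order $s$.

We collect some standard facts. By \cite{Seeley}, $A$ and $A^{-1}$ are classical pseudodifferential operators of orders $s$ and $-s$, and $A$ has principal symbol $|\xi|_g^s$. Fix a finite atlas with cutoff functions. Pseudodifferential operators act on Besov spaces, cf.~\cite[Chapter 6]{Triebel}, and $L_p\subset B^0_{p,\infty}$. Hence the Littlewood--Paley blocks $f_j$ of a localization of $f$ satisfy
\begin{equation}\label{eq:LP}
\|f_j\|_p\lesssim2^{-js}\|f\|,\qquad j\geq0.
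\end{equation}
Applying Bernstein's inequality to the frequencies below $1/\ell$, where $0<\ell\leq1$, and \eqref{eq:LP} to the others gives
\begin{equation}\label{eq:interp}
\|f\|\leq1,\quad\|f\|_1\lesssim\ell^{da}\qquad\Longrightarrow\qquad\|f\|_p\lesssim\ell^s.
\end{equation}
For a small ball $B$, let $\osc(f,B)$ be the error of best uniform approximation of $f$ on $B$ by polynomials of degree at most $\lfloor s\rfloor$ in a chart. For balls of bounded overlap with radii in $(t,2t]$, and small $t$,
\begin{equation}\label{eq:osc}
\Big(\sum_Bt^d\osc(f,2B)^p\Big)^{1/p}\lesssim t^s\|f\|,
\end{equation}
cf.~\cite[Section 3.5]{Triebel}. Indeed, by Taylor's formula and the Plancherel--P\'olya inequality, the block $f_j$ contributes $\lesssim(2^jt)^{\lfloor s\rfloor+1}2^{-js}\|f\|$ if $2^jt\leq1$, and $\lesssim(2^jt)^{d/p}2^{-js}\|f\|$ otherwise.

\section{Bounding the worst case error by the uncovered volume}
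For a finite nonempty set $X\subset\M$, let
\begin{equation*}
U_r:=\{x\in\M:\dist(x,X)>r\}
\end{equation*}
be the part that is not covered at radius $r$. The covering radius is the smallest $r$ with $U_r=\emptyset$. For smaller $r$, the volume of $U_r$ controls the error:

\begin{theorem}\label{th:det}
For each $\theta>0$, there are $\eta,C_\theta>0$ such that the following holds for every finite nonempty $X\subset\M$.
\begin{itemize}
\item[a)] If $p>1$, $r>0$, and $Q\subset\M$ is open with $\mu(U_r\cap Q)\leq\eta$, then
\begin{equation*}
e(X,Q)\leq(\kappa+\theta)\,\mu(U_r\cap Q)^a+C_\theta\,r^s\big(\mu(Q)+r^d\big)^{1/q}.
\end{equation*}
\item[b)] If $p=1$ and the covering radius is at most $\ell\leq\eta$, then
\begin{equation*}
e(X)\leq\kappa\,\sup_{x\in\M}\mu\big(U_{\eta\ell}\cap B(x,\ell/\eta)\big)^{a}+\theta\ell^s.
\end{equation*}
\end{itemize}
\end{theorem}
Besides $\theta$, the numbers $\eta$ and $C_\theta$ depend only on $\M$, $s$, and $p$.

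\begin{remark}
If $Q=\M$ and $r$ is the covering radius, part a) reduces to \cite[Theorem 3.1]{EGO}. The constant $\kappa$ in a) cannot be lowered. To see this, take $f$ from Lemma \ref{lem:blowup}\,a), let $X$ be an $r$-dense subset of $\M\setminus\Omega(f)$, and let $r\to0$.
\end{remark}

The proof needs four lemmas. The first ignores constants. It uses local polynomial approximation on balls adapted to the holes, as does \cite{KS}, but it only requires $f\leq0$ at the nodes. Put $\rho(x):=\dist(x,X\cup(\M\setminus Q))$ and
\begin{equation*}
b(X,Q):=\int_0^{\max\rho}t^{s-1}\mu(\rho>t)^{1/q}\dd t .
\end{equation*}

\begin{lemma}\label{lem:rough}
If $f$ is admissible for $(X,Q)$ and $\int f\dd\mu\geq0$, then $\|f\|_1\lesssim b(X,Q)\|f\|$. Moreover, for every $r>0$,
\begin{equation}\label{eq:rough}
e(X,Q)\lesssim b(X,Q)\lesssim\mu(U_r\cap Q)^a+r^s\mu(Q)^{1/q}.
\end{equation}
\end{lemma}
\begin{proof}
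Let $\Lambda\geq1$ be a constant to be fixed below. We may assume that $\Lambda\max\rho$ is small, since otherwise $b(X,Q)\gtrsim1$. For each $x$ with $\rho(x)>0$, take the largest closed ball $B$ about $x$ whose radius $R_B$ satisfies $\max_B\rho=R_B/\Lambda$. By Besicovitch's covering theorem \cite[Section 2.8]{Federer}, countably many of these balls cover $\{\rho>0\}\supset\{f>0\}$, with overlap bounded independently of $\Lambda$.

Every $y\in B$ lies within distance $R_B/\Lambda$ of a point $y'\in2B$ with $f(y')\leq0$. Let $P$ be the polynomial of best approximation on $2B$. By the equivalence of norms on polynomials,
\begin{equation*}
f(y)\leq P(y)-P(y')+2\osc(f,2B)\leq\frac{C}{\Lambda\mu(B)}\int_B|f|\dd\mu+C\osc(f,2B),
\end{equation*}
where $C$ does not depend on $\Lambda$. We integrate over $B\cap\{f>0\}$ and sum. Since $\|f\|_1\leq2\int f_+\dd\mu$, the first term is absorbed for large $\Lambda$, which leaves
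\begin{equation*}
\|f\|_1\lesssim\sum_BR_B^d\osc(f,2B).
\end{equation*}
Each $B$ contains a set of measure $\gtrsim R_B^d$ on which $\rho\geq R_B/(2\Lambda)$. Hence the number $N_t$ of balls with radius in $(t,2t]$ satisfies $N_tt^d\lesssim\mu(\rho>t/(2\Lambda))$. By H\"older's inequality and \eqref{eq:osc}, these balls contribute $\lesssim t^s\mu(\rho>t/(2\Lambda))^{1/q}\|f\|$. Summing over dyadic $t<\Lambda\max\rho$ proves the first claim and the first inequality in \eqref{eq:rough}.

The range $t\leq2r$ contributes $\lesssim r^s\mu(Q)^{1/q}$ to $b(X,Q)$. If $\max\rho>2r$, then $U_r\cap Q\supset\{\rho>r\}$ contains a ball of radius $\frac12\max\rho$. Thus $\max\rho\lesssim\mu(U_r\cap Q)^{1/d}$, and the remaining range contributes $\lesssim\mu(U_r\cap Q)^a$.
\end{proof}

Next, $A$ almost commutes with cutoffs that vary more slowly than the function. Put $\sigma:=\frac12\min\{s,1\}$.

\begin{lemma}\label{lem:comm}
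Let $E,F$ be finite-dimensional $\ell_p$-spaces and $0<\ell\leq w\leq1$. Let $\chi:\M\to\mathcal{L}(E,F)$ be smooth, with derivatives of each order $k\geq0$ of size $O(w^{-k})$. If $f:\M\to E$ satisfies $\|Af\|_p\leq1$ and $\|f\|_p\lesssim\ell^s$, then
\begin{equation*}
\|A(\chi f)-\chi Af\|_p\lesssim(\ell/w)^\sigma,
\end{equation*}
uniformly in the dimensions of $E$ and $F$.
\end{lemma}
\begin{proof}
A smoothing operator contributes $\lesssim\|f\|_p\lesssim\ell^s$. We may therefore work in a chart and assume that $A$ has a symbol in $S^s_{1,0}(\R^d)$. Split this symbol dyadically, $A=\sum_{i\geq0}A_i$. The kernel of $A_i$ is $\lesssim2^{i(s+d)}(1+2^i|x-y|)^{-d-2}$, and $\|\chi(x)-\chi(y)\|\lesssim(|x-y|/w)^\sigma$. Therefore, $[A_i,\chi]$ has norm $\lesssim2^{is}(2^iw)^{-\sigma}$ on $L_p$.

Let $g$ have spectrum in $\{|\xi|\leq2^{j+1}\}$, where $2^jw\geq1$. For $i>j+4$, we have $A_ig=0$, and the frequencies of $\chi$ below $2^{i-2}$ do not contribute to $A_i(\chi g)$. For these $i$, we obtain $\|[A_i,\chi]g\|_p\lesssim2^{is}(2^iw)^{-\lfloor s\rfloor-1}\|g\|_p$. Summing over all $i$ gives
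\begin{equation*}
\|[A,\chi]g\|_p\lesssim2^{js}(2^jw)^{-\sigma}\|g\|_p.
\end{equation*}
Let $J$ be minimal with $2^J\ell\geq1$. We apply this estimate to $\sum_{j\leq J}f_j$, which has norm $\lesssim2^{-Js}$, and to each $f_j$ with $j>J$, for which \eqref{eq:LP} holds coordinatewise. The total is $\lesssim\sum_{j\geq J}(2^jw)^{-\sigma}\lesssim(\ell/w)^\sigma$.
\end{proof}

To split the error, let $L\leq1$, let $K\geq2$ be an integer, and put $w=L/K$. For $i=0,\ldots,K-1$, tile $\R^D$ by the cubes of side $L$ with vertices in $iw(1,\ldots,1)+L\mathbb{Z}^D$. Move all faces of each open cube inwards by $w/4$ and intersect with $\M$. The nonempty sets obtained in this way form the family $\mathcal{Q}_i$ of \emph{cells}. It has $\lesssim L^{-d}$ members, with diameters $\lesssim L$ and mutual distances $\gtrsim w$.

\begin{lemma}\label{lem:split}
Suppose that $b(X,Q)\lesssim\ell^{da}$, where $\ell\leq w=L/K$. Then
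\begin{equation}\label{eq:sub}
e(X,Q)\leq\max_i\big\|\big(e(X,Q\cap Q')\big)_{Q'\in\mathcal{Q}_i}\big\|_{\ell_q}+C\big(K^{-1}+(\ell/w)^\sigma\big)\ell^{da}.
\end{equation}
Conversely, finitely many open sets $Q_\nu\subset Q$ with mutual distances $\gtrsim w$ satisfy
\begin{equation}\label{eq:super}
\big\|\big(e(X,Q_\nu)\big)_\nu\big\|_{\ell_q}\leq e(X,Q)+C(\ell/w)^\sigma\ell^{da}.
\end{equation}
\end{lemma}
\begin{proof}
Let $f$ be admissible for $(X,Q)$ with $\|f\|\leq1$ and $\int f\dd\mu\geq0$. Lemma \ref{lem:rough} and \eqref{eq:interp} give $\|f\|_1\lesssim\ell^{da}$ and $\|f\|_p\lesssim\ell^s$. For each cell $Q'$, choose a cutoff $0\leq\chi_{Q'}\leq1$ at scale $w$ that is supported in $Q'$ and equals one on the cube shrunk by $w/2$. At any point, $\sum_{Q'\in\mathcal{Q}_i}\chi_{Q'}=1$ for all but at most $D$ indices $i$. Hence there is an $i$ with
\begin{equation*}
\int f\dd\mu\leq\sum_{Q'\in\mathcal{Q}_i}\int\chi_{Q'}f\dd\mu+\frac DK\|f\|_1\leq\sum_{Q'\in\mathcal{Q}_i}e(X,Q\cap Q')\|\chi_{Q'}f\|+\frac DK\|f\|_1.
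\end{equation*}
Lemma \ref{lem:comm} for the column $\chi=(\chi_{Q'})_{Q'}$ yields $(\sum_{Q'}\|\chi_{Q'}f\|^p)^{1/p}\leq1+C(\ell/w)^\sigma$. We may assume that the maximum in \eqref{eq:sub} is at most $e(X,Q)\lesssim\ell^{da}$, and then \eqref{eq:sub} follows from H\"older's inequality.

For \eqref{eq:super}, let $f^{(\nu)}$ be admissible for $(X,Q_\nu)$ with $\|f^{(\nu)}\|\leq1$ and nonnegative integral. As before, $\|f^{(\nu)}\|_p\lesssim\ell^s$. If $t_\nu\geq0$ and $\sum t_\nu^p=1$, then $f=\sum t_\nu f^{(\nu)}$ is admissible for $(X,Q)$. Take cutoffs $0\leq\chi_\nu\leq1$ at scale $w$ with disjoint supports and $\chi_\nu=1$ on $Q_\nu$. Lemma \ref{lem:comm} for the row $(\chi_\nu)_\nu$ and the column $(t_\nu f^{(\nu)})_\nu$ gives $\|f\|\leq1+C(\ell/w)^\sigma$. It remains to optimize over $f^{(\nu)}$ and $t_\nu$ and to use $e(X,Q)\lesssim\ell^{da}$.
\end{proof}

The last lemma compares a small part of $\M$ with $\R^d$.

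\begin{lemma}\label{lem:blowup}
The constant $\kappa$ is finite and has the following properties.
\begin{itemize}
\item[a)] For $\kappa'<\kappa$, there are $C,v_0>0$ such that, for all $x\in\M$ and $0<v\leq v_0$, some $f$ supported in $B(x,Cv^{1/d})$ satisfies
\begin{equation*}
\|f\|\leq1,\qquad\mu(\Omega(f))\leq v,\qquad\int f\dd\mu>\kappa'v^a.
\end{equation*}
\item[b)] For $\theta>0$, there is $\eta>0$ such that, if $Q$ lies in a ball of radius $L\leq\eta$ and $r\leq\eta L$, then every $X$ satisfies
\begin{equation*}
e(X,Q)\leq\kappa\,\mu(U_r\cap Q)^a+\theta L^{da}.
\end{equation*}
\end{itemize}
\end{lemma}
\begin{proof}
By compactness, it suffices to argue along centers $y_k\to y_\infty$ and scales $L_k\to0$. Use a chart in which the metric at $y_\infty$ is $V^{2/d}$ times the Euclidean one. At that point, $\mu$ has density one and $A$ has principal symbol $V^{-s/d}|\xi|^s$. For compactly supported $\phi$ on $\R^d$, define $\phi^{[k]}$ on $\M$ by $\phi^{[k]}(y_k+L_ky)=\phi(y)$. If $\phi$ is smooth, dominated convergence in the Fourier representation of $A$ gives
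\begin{equation}\label{eq:conv}
L_k^s\,(A\phi^{[k]})(y_k+L_ky)\to V^{-s/d}(-\Delta)^{s/2}\phi(y),
\end{equation}
locally uniformly in $y$. The kernel of $A$ is $\lesssim\dist^{-d-s}$ off the diagonal, so that $L_k^s|A\phi^{[k]}|\leq C_\phi(1+\dist(\cdot,y_k)/L_k)^{-d-s}$ on $\M$. Consequently,
\begin{equation}\label{eq:normconv}
L_k^{s-d/p}\|\phi^{[k]}\|\to V^{-s/d}\|(-\Delta)^{s/2}\phi\|_p.
\end{equation}
For $p>1$ and supports in a fixed ball, the left hand side is $\lesssim\|\phi\|_{H^s_p(\R^d)}$. By density, \eqref{eq:normconv} then holds for all compactly supported $\phi\in H^s_p(\R^d)$.

a) Choose $u$ as in \eqref{eq:S} with $|\Omega(u)|<1$, $\|(-\Delta)^{s/2}u\|_p<V^{s/d}$, and $\int u>\kappa'$. If $p=1$, the weights are nonnegative, and we can make $u$ smooth. To do so, take $0\leq\phi\in C_c^\infty$ with $\phi=1$ near the support of $u$, and subtract $\varepsilon\phi$ from a fine mollification of $u$. This does not enlarge $\{u>0\}$, and it preserves the strict inequalities for small $\varepsilon$. In all cases, \eqref{eq:normconv} shows that $f=L_k^{s-d/p}u^{[k]}$ has the required properties for $v=L_k^d$ and large $k$.

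This argument applies to any finite $\kappa'<\kappa$. If $X$ is an $r$-dense subset of $\M\setminus\Omega(f)$, then $U_r\subset\Omega(f)$, and \eqref{eq:rough} with $r\to0$ gives $\kappa'\lesssim1$. Thus $\kappa<\infty$.

b) Otherwise, there are $L_k\to0$, $r_k=o(L_k)$, sets $X_k$ and $Q_k\subset B(y_k,L_k)$, and admissible $g_k$ with $\|g_k\|\leq1$ such that
\begin{equation}\label{eq:contra}
\int g_k\dd\mu>\kappa\,\mu(U_{r_k}\cap Q_k)^a+\theta L_k^{da}.
\end{equation}
Since $b(X_k,Q_k)\lesssim L_k^{da}$, Lemma \ref{lem:rough} and \eqref{eq:interp} give $\|g_k\|_p\lesssim L_k^s$. By \eqref{eq:LP}, Bernstein's inequality, and $s>d/p$, the functions $u_k(y):=L_k^{d/p-s}g_k(y_k+L_ky)$ are uniformly bounded and equicontinuous. Their supports lie in a fixed ball, so a subsequence converges uniformly to some $u$. For $\phi\in C_c^\infty$, the symmetry of $A$ and \eqref{eq:conv} imply
\begin{equation*}
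V^{-s/d}\int u\,(-\Delta)^{s/2}\phi\dd y=\lim_kL_k^{-d/q}\int(Ag_k)\phi^{[k]}\dd\mu\leq\|\phi\|_q.
\end{equation*}
Hence $\|(-\Delta)^{s/2}u\|_p\leq V^{s/d}$. Each compact subset of $\Omega(u)$ has a fixed neighborhood that lies in $\Omega(u_k)$ for large $k$. As $r_k=o(L_k)$, the image of the compact set lies in $U_{r_k}\cap Q_k$. Therefore, $|\Omega(u)|\leq\liminf_kL_k^{-d}\mu(U_{r_k}\cap Q_k)$. Dividing \eqref{eq:contra} by $L_k^{da}$ yields $\int u\geq\kappa|\Omega(u)|^a+\theta$, which contradicts \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
We choose $K$ large in terms of $\theta$, and then $\eta$ small in terms of $K$.

a) Define $v$ by
\begin{equation*}
v^a:=\max\big\{\mu(U_r\cap Q)^a,\ \eta^{-1}r^s(\mu(Q)+r^d)^{1/q}\big\}.
\end{equation*}
If $v>\eta$, the maximum is attained by the second entry, and the claim follows from $e(X,Q)\lesssim1$. Let $v\leq\eta$. It suffices to verify $e(X,Q)\leq(\kappa+\theta)v^a$.

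Put $\ell=v^{1/d}$ and $L=K^2\ell$, and observe that $r\leq\eta^{1/(da)}\ell$. By \eqref{eq:rough}, we can apply \eqref{eq:sub}, with remainder $\lesssim K^{-\sigma}v^a$. Fix $i$ and write $v_{Q'}=\mu(U_r\cap Q\cap Q')$ for $Q'\in\mathcal{Q}_i$, so that $\sum v_{Q'}\leq v$. Note that $aq=1+sq/d$. By \eqref{eq:rough}, the cells with $v_{Q'}\leq v/K$ contribute $\lesssim(K^{-s/d}+\eta)v^a$ to the $\ell_q$-norm. There are at most $K$ other cells. For small $\eta$, Lemma \ref{lem:blowup}\,b) gives
\begin{equation*}
e(X,Q\cap Q')\leq\kappa v_{Q'}^a+K^{-2}v^a,
\end{equation*}
so that they contribute at most $(\kappa+K^{-1})v^a$. Adding the three terms proves a).

b) Here $da=s$, $q=\infty$, and $b(X,\M)\lesssim\ell^s$. Apply \eqref{eq:sub} with $L=K^2\ell$, and then Lemma \ref{lem:blowup}\,b) with $r=\eta\ell$ to each cell. For small $\eta$, each cell lies in a ball of radius $\ell/\eta$.
\end{proof}

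\section{Consequences for random points}
From now on, $X$ consists of $n$ independent samples from $\mu$, and $e_n:=e(X)$. For $p>1$, put
\begin{equation*}
m_n:=\E e_n^q,\qquad\gamma:=\frac1{aq}=\frac d{d+sq}.
\end{equation*}
We have $m_n\asymp n^{-sq/d}$, as is known from \cite{KS} for real weights. Indeed, $e(X)\gtrsim n^{-s/d}$ for any $n$ points by \cite{Brandolini}. The upper bound follows from $e_n\lesssim b(X,\M)$, Minkowski's inequality, and $\E\mu(U_t)\leq\exp(-nt^d/C)$.

\begin{theorem}\label{th:main}
Let $1<p<\infty$ and $s>d/p$, with real or with nonnegative weights.
\begin{itemize}
\item[a)] If $\varepsilon_n\to0$ and $\varepsilon_n(n/\log^2n)^{s/d}\to\infty$, then
\begin{equation*}
\log\Prob(e_n\geq\varepsilon_n)\sim-n\,(\varepsilon_n/\kappa)^{1/a}.
\end{equation*}
\item[b)] Suppose also that $s>d/q$, which is automatic for $p\leq2$. There is $c>0$ such that, if $\tau_n\to0$ and $\tau_n\geq n^{-c}m_n$, then
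\begin{equation*}
\log\Prob(e_n^q\geq m_n+\tau_n)\sim-n\,(\tau_n/\kappa^q)^{\gamma}.
\end{equation*}
Moreover, $\Prob(|e_n^q/m_n-1|>n^{-c})$ decays faster than any power of $n$.
\end{itemize}
\end{theorem}
In the setting of b), the probability in \eqref{eq:EGO} is thus $\exp(-\Theta(n^\gamma\log^{1-\gamma}n))$ for fixed $t$. Since $e_n$ is a minimum over the weights, the lower bounds on the probabilities apply to every way of choosing weights of the given type.

We use two probabilistic facts. First, let the sets $Q_\nu$ be disjoint, and let the functions $g_\nu\geq0$ be all increasing or all decreasing under the addition of points. Then
\begin{equation}\label{eq:NA}
\E\prod_\nu g_\nu(X\cap Q_\nu)\leq\prod_\nu\E g_\nu(X\cap Q_\nu).
\end{equation}
Indeed, given the numbers of points in the $Q_\nu$, the factors are independent with means that are monotone in these numbers, and multinomial counts are negatively associated \cite{JP}.

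Second, the Voronoi cells of a maximal $r/2$-separated set give a partition $\mathcal{P}_r$ of $\M$ into sets of diameter at most $r$ and measure $\gtrsim r^d$. A member that meets $U_r$ contains no sample point. If $\mu(U_r)\geq v$, then at most $Cv/r^d+1$ empty members already have total measure at least $v$. A union bound gives, for large $n$ and all $v>0$,
\begin{equation}\label{eq:vol}
\Prob\big(\mu(U_r)\geq v\big)\leq n\exp\Big(-\big(1-\tfrac C{\log n}\big)nv\Big),\qquad r:=\big(\tfrac{\log^2n}{n}\big)^{1/d}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $r$ be as in \eqref{eq:vol}, and let $\theta>0$ be small.

a) Since $r^s=o(\varepsilon_n)$, Theorem \ref{th:det} shows that $e_n\geq\varepsilon_n$ implies $\mu(U_r)\geq(\varepsilon_n/(\kappa+2\theta))^{1/a}$ for large $n$. As $n\varepsilon_n^{1/a}\geq n^\gamma$, the upper bound follows from \eqref{eq:vol}. For the lower bound, take $f$ from Lemma \ref{lem:blowup}\,a) with $\kappa'=\kappa-\theta$ and $v=(\varepsilon_n/\kappa')^{1/a}$. The sample misses $\Omega(f)$ with probability at least $(1-v)^n$, and then $e_n\geq\varepsilon_n$.

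b) The assumption means $\gamma<1/2$. Put $z=n^{-sq/d}$, so that $nz^\gamma=n^\gamma$, and write $\tau=\tau_n$. Part a) covers $\tau\geq n^cz$. Passing to subsequences, we may assume $n^{-c}z\lesssim\tau\leq n^cz$. We use the cells $\mathcal{Q}_i$ with
\begin{equation*}
L^d=n^{-1/2},\qquad\ell^d=(n^{2c}z)^\gamma,\qquad K=\lfloor(L/\ell)^{1/2}\rfloor,\qquad w=L/K.
\end{equation*}
Note that $(\ell/L)^d=n^{\gamma-1/2+2c\gamma}$. We fix $c>0$ so small that
\begin{equation}\label{eq:c}
K^{-1}+(\ell/w)^\sigma\lesssim n^{-4c}\qquad\text{and}\qquad\tfrac12-6c>\gamma+2c\gamma.
\end{equation}
Following the usual treatment of sums with stretched exponential tails, cf.~\cite{Nagaev}, we separate small and large terms. With $Z_Q=e(X,Q)^q$ and $t_0=n^{c-1/2}z=o(\tau)$, define
\begin{equation*}
T_i=\sum_{Q\in\mathcal{Q}_i}\min\{Z_Q,t_0\},\qquad W_i=\sum_{Q\in\mathcal{Q}_i}Z_Q\mathbf{1}_{\{Z_Q>t_0\}},\qquad\beta=\max_i\E T_i.
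\end{equation*}

\emph{Step 1: the small terms.} Let $G$ be the event that $\mu(U_r)\leq\ell^d$ and that $|T_i-\E T_i|\leq n^{-2c}z$ for all $i$. By \eqref{eq:NA}, the proof of Hoeffding's inequality applies to both tails of $T_i$. There are $\lesssim n^{1/2}$ summands, so the resulting exponent is $\gtrsim n^{-4c}z^2/(n^{1/2}t_0^2)=n^{1/2-6c}$. Together with \eqref{eq:vol} and \eqref{eq:c}, this yields
\begin{equation}\label{eq:G}
1-\Prob(G)\leq\exp\big(-\tfrac12n^{\gamma+2c\gamma}\big)
\end{equation}
for large $n$. This probability is negligible because $n\tau^\gamma\leq n^{\gamma+c\gamma}$.

On $G$, we have $b(X,\M)\lesssim\ell^{da}+r^s\lesssim\ell^{da}$, so Lemma \ref{lem:split} applies. All terms in \eqref{eq:sub} and \eqref{eq:super} are $\lesssim\ell^{da}$. After taking $q$-th powers, the remainders are therefore $\lesssim n^{-4c}\ell^{daq}=n^{-2c}z=o(\tau)$. Since $T_i\leq\sum_{Q\in\mathcal{Q}_i}Z_Q\leq T_i+W_i$, we obtain
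\begin{equation}\label{eq:sandwich}
\beta-o(\tau)\leq e_n^q\leq\beta+\max_iW_i+o(\tau)\qquad\text{on }G,
\end{equation}
with deterministic remainders.

\emph{Step 2: the large terms.} Put $\Psi(t)=(1-\theta)n(t/\kappa^q)^\gamma$. Each cell satisfies $\mu(Q)\lesssim L^d\to0$ and $r^{sq}(\mu(Q)+r^d)=o(t_0)$. Also, $\Psi(t_0)\gtrsim n^{\gamma/2}$. Theorem \ref{th:det}\,a), with a sufficiently small parameter, and \eqref{eq:vol} thus give
\begin{equation}\label{eq:celltail}
\Prob(Z_Q>t)\leq\exp(-\Psi(t)),\qquad t\geq t_0,
\end{equation}
for all cells and large $n$. In particular, apart from an event whose probability decays faster than any power, $G$ occurs and all $W_i$ vanish. Since $e_n\lesssim1$, it follows from \eqref{eq:sandwich} that
\begin{equation}\label{eq:mean}
m_n=\beta+o(\tau).
\end{equation}
The choice $\tau=n^{-c}m_n$ also proves the last assertion of b).

Integrating \eqref{eq:celltail} gives
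\begin{equation*}
\E\exp\big((1-\theta)\Psi(Z_Q)\mathbf{1}_{\{Z_Q>t_0\}}\big)\leq1+\theta^{-1}\exp(-\theta\Psi(t_0)).
\end{equation*}
The function $\Psi$ is subadditive, so \eqref{eq:NA} implies $\E\exp((1-\theta)\Psi(W_i))\leq2$ for large $n$. By \eqref{eq:sandwich}, \eqref{eq:mean}, and Markov's inequality,
\begin{equation*}
\Prob(e_n^q\geq m_n+\tau)\leq1-\Prob(G)+2K\exp\big(-(1-\theta)\Psi((1-\theta)\tau)\big).
\end{equation*}
As $\log K=o(n\tau^\gamma)$ and $\theta$ is arbitrary, this is the upper bound.

\emph{Step 3: inserting a hole.} Let $v=((1+2\theta)\tau/\kappa^q)^\gamma$, so that $v^{1/d}=o(w)$. Lemma \ref{lem:blowup}\,a) provides $f$, supported in a ball $B$ of radius $w$, with $\|f\|\leq1$, $\mu(\Omega(f))\leq v$, and $\int f\dd\mu\geq((1+\theta)\tau)^{1/q}$. By \eqref{eq:G}, the probability that $G$ occurs and $X$ misses $\Omega(f)$ is at least $\frac12(1-v)^n$ for large $n$.

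Fix $i$ with $\E T_i=\beta$. On this event, apply \eqref{eq:super} to $B$ together with those cells of $\mathcal{Q}_i$ that have distance at least $w$ from $B$. Only $O(1)$ cells are omitted, and hence
\begin{equation*}
e_n^q\geq(1+\theta)\tau+T_i-O(t_0)-o(\tau)\geq m_n+\tau
\end{equation*}
for large $n$. Letting $\theta\to0$ proves the lower bound.
\end{proof}

The best error bound that can be guaranteed with failure probability $\delta$ is
\begin{equation*}
\varepsilon_n(\delta):=\inf\{\varepsilon:\Prob(e_n>\varepsilon)\leq\delta\}.
\end{equation*}
In the next two statements, $\delta_n\in(0,1)$ satisfies $\sup_n\delta_n<1$ and $\log(1/\delta_n)=o(n)$.

\begin{corollary}
If $1<p<\infty$ and $s>\max\{d/p,d/q\}$, then, for either type of weights,
\begin{equation*}
\varepsilon_n(\delta_n)^q\sim m_n+\kappa^q\Big(\frac{\log(1/\delta_n)}n\Big)^{1+sq/d}.
\end{equation*}
\end{corollary}
\begin{proof}
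Denote the second summand by $\tau_n^*$ and pass to subsequences. If $\tau_n^*\gtrsim m_n$, apply Theorem \ref{th:main}\,b) with $\tau_n=(1\pm\theta)\tau_n^*$. If $\tau_n^*=o(m_n)$, the choice $\tau_n=\theta m_n$ gives the upper bound, and the lower bound holds because $e_n^q/m_n\to1$ in probability.
\end{proof}

For $p=1$, one hole already determines the typical error, and we obtain the optimal constants in both estimates of \cite{EGO}:

\begin{theorem}\label{th:one}
Let $p=1$ and $s>d$, with nonnegative weights. Then
\begin{equation}\label{eq:one}
\varepsilon_n(\delta_n)\sim\kappa\Big(\frac{\log(n/\delta_n)}n\Big)^{s/d}.
\end{equation}
In particular, for all $k>0$ and $t>1$,
\begin{equation*}
(\E e_n^k)^{1/k}\sim\kappa\big(\tfrac{\log n}n\big)^{s/d},\qquad\Prob\Big(e_n\geq\kappa\big(\tfrac{t\log n}n\big)^{s/d}\Big)=n^{1-t+o(1)}.
\end{equation*}
\end{theorem}
\begin{proof}
Fix a small $\theta>0$. We claim that, for all sufficiently small $v$ and all $n$,
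\begin{align}
\Prob\big(e_n>(\kappa+\theta)v^a\big)&\leq C_\theta v^{-1}\exp(-nv),\label{eq:up1}\\
\Prob\big(e_n>(\kappa-\theta)v^a\big)&\geq1-\exp\big(-C_\theta^{-1}v^{-1}(1-v)^n\big).\label{eq:low1}
\end{align}
Choose $\ell\asymp v^{1/d}$ such that all members of $\mathcal{P}_\ell$ have measure at least $v$. The covering radius exceeds $\ell$ with probability at most $v^{-1}\exp(-nv)$. Suppose it does not, and $e_n>(\kappa+\theta)v^a$. Then Theorem \ref{th:det}\,b), with a suitable multiple of $\theta$, yields a ball of radius $\ell/\eta$ that meets $U_{\eta\ell}$ in measure at least $v$. The members of $\mathcal{P}_{\eta\ell}$ that meet this intersection are empty. Only $O_\theta(1/v)$ subfamilies of $\mathcal{P}_{\eta\ell}$ fit into a ball of radius $2\ell/\eta$, which proves \eqref{eq:up1}.

Lemma \ref{lem:blowup}\,a) provides at least $C_\theta^{-1}v^{-1}$ disjoint sets of measure at most $v$ such that $e_n>(\kappa-\theta)v^a$ as soon as $X$ misses one of them. Bounding the probability that all of them are hit by \eqref{eq:NA} gives \eqref{eq:low1}.

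For $v=(1+\theta)\log(n/\delta_n)/n$, the right hand side of \eqref{eq:up1} is $o(\delta_n)$. For $v=(1-\theta)\log(n/\delta_n)/n$, we have $v^{-1}(1-v)^n/\delta_n\to\infty$, so that the right hand side of \eqref{eq:low1} eventually exceeds $\delta_n$. This proves \eqref{eq:one}. The choices $\delta_n=n^{1-t\pm\theta}$ give the tail formula. Constant $\delta_n$ gives $(n/\log n)^{s/d}e_n\to\kappa$ in probability. All moments of this sequence are bounded by \cite[Corollary 4.1]{EGO}, so they converge as well.
\end{proof}

\section{The constants for real and for nonnegative weights}
For $p>1$, the decay constant in Theorem \ref{th:main} is $\kappa^{-1/a}$, and $S^\R\leq S^{\geq0}$ by definition. Hence $(S^{\geq0}/S^\R)^{1/a}$ is the factor by which the sign constraint reduces the exponent of the failure probability.

\begin{proposition}
Let $s>d/p$.
\begin{itemize}
\item[a)] If $1<p<\infty$ and $s\geq1+1/p$, then $S^\R<S^{\geq0}$.
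\item[b)] If $p=2$, then $(S^{\geq0}/S^\R)^{1/a}\geq c_d\,s^d$, where $c_d>0$ depends only on $d$.
\end{itemize}
\end{proposition}
Some smoothness is needed in a). For $p=2$ and $s\leq1$, passing from $u$ to $u_+$ does not increase the norm, and the two constants coincide.
\begin{proof}
a) Take $u_k$ as in \eqref{eq:S} with $|\{u_k\neq0\}|\leq1$, $\|(-\Delta)^{s/2}u_k\|_p\leq1$, and $\int u_k\to S^\R$. Splitting at frequency $1/t$ gives $\|u_k\|_p\lesssim t^s+t^{-d/q}\|u_k\|_1$, and $\|u_k\|_1\leq\|u_k\|_p$. A large $t$ shows that the sequence is bounded in $H^s_p(\R^d)$. Translate the maxima to the origin. A subsequence then converges locally uniformly to some $u\in H^s_p(\R^d)$ with $u(0)\geq S^\R$ and $|\{u\neq0\}|\leq1$. We claim that, for a sufficiently large open ball $B$,
\begin{equation*}
\omega(\varepsilon):=|\{x\in B:u(x)\neq0,\ u(x)<\varepsilon\}|
\end{equation*}
satisfies $\omega(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.

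This is clear if $u$ has a negative value, so let $u\geq0$. Consider the lines in the first coordinate direction through a small neighborhood of the origin. On almost all of them, the restriction $h$ of $u$ belongs to $H^s_p(\R)$, by \cite{Strichartz}, and has a first zero $t_*$ to the right of that neighborhood. Since $s\geq1+1/p$, the space $H^s_p(\R)$ embeds into the Zygmund class $B^1_{\infty,\infty}$. Test functions are dense in $H^s_p(\R)$, so that, as $t\downarrow0$,
\begin{equation*}
0<h(t_*-t)\leq h(t_*-t)-2h(t_*)+h(t_*+t)=o(t).
\end{equation*}
Thus the length of $\{0<h<\varepsilon\}$ near $t_*$, divided by $\varepsilon$, tends to infinity. For large $B$, the zero lies in $B$ for a set of lines of positive measure, and Fatou's lemma proves the claim.

Now take $0\leq\phi\in C_c^\infty$ with $\phi=1$ on $B$. Then $\limsup_k|\{u_k-\varepsilon\phi>0\}|\leq1-\omega(\varepsilon)$. Applying \eqref{eq:S} to $u_k-\varepsilon\phi$ gives
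\begin{equation*}
S^\R-C\varepsilon\leq S^{\geq0}(1-\omega(\varepsilon))^a(1+C\varepsilon),
\end{equation*}
and a small $\varepsilon$ yields the strict inequality.

b) Here all constants depend only on $d$. We use a test function of the kind familiar from covering bounds for designs, cf.~\cite{Yudin}. Fix a real Schwartz function $g\neq0$ with spectrum in $\{|\xi|\leq1/2\}$, and $R$ so large that $u=(R^2-|x|^2)g^2$ has positive integral. Then $\{u>0\}\subset\{|x|<R\}$ and $\|(-\Delta)^{s/2}u\|_2\leq\|u\|_2$ for all $s$. Cutting $u$ off far from the origin and using $a>1$, we obtain $(S^{\geq0})^{1/a}\geq1/C$.

Next, let $|\{u\neq0\}|\leq1$ and $\|(-\Delta)^{s/2}u\|_2\leq1$. The set $N=\{u=0\}$ fills at least half of every cube of volume $2$. Kovrijkine's theorem \cite{Kovrijkine} states that $\|h\|_2\leq\exp(C(1+\lambda))\|h\|_{L_2(N)}$ for such sets and all $h\in L_2$ with spectrum in $\{|\xi|\leq\lambda\}$. Let $h$ be the part of $u$ with frequencies $|\xi|\leq s$. Then $\|h\|_{L_2(N)}\leq\|u-h\|_2\leq s^{-s}$, so that $\int u\leq\|u\|_2\leq(C/s)^s$. Since $s/a=d-d/(2a)$ and $s^{d/(2a)}$ is bounded, $(S^\R)^{1/a}\leq Cs^{-d}$ follows.
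\end{proof}

In the following two cases, the worst hole is a ball and the constant is explicit.

\begin{example}[$H^2_2$ with real weights]\label{ex:plate}
For $p=s=2$ and $d\leq3$, and with $\omega_d$ the volume of the unit ball,
\begin{equation}\label{eq:plate}
(S^\R)^{-2}=d(d+2)^2(d+4)\,\omega_d^{4/d}.
\end{equation}
This is the Saint-Venant inequality for clamped plates of Ashbaugh, Bucur, Laugesen, and Leylekian \cite{ABLL}. We verify it for our class of functions. Let $|\{u\neq0\}|=1$. Then $g=-\Delta u$ has integral zero and vanishes almost everywhere on $\{u=0\}$. Let $g^*$ be its signed decreasing rearrangement on $(0,1)$, and put $H(y)=\int_0^yg^*$, so that $H\geq0$ and $H(1)=0$. Talenti's inequality \cite{Talenti} for $y(t)=|\{u>t\}|$ reads $d^2\omega_d^{2/d}y^{2-2/d}\leq-y'H(y)$ for almost all $t\in(0,\max u)$. Hence
\begin{equation*}
d^2\omega_d^{2/d}\int u\dd x\leq\int_0^1y^{2/d-1}H(y)\dd y=\frac d2\int_0^1\Big(\frac d{d+2}-y^{2/d}\Big)g^*(y)\dd y.
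\end{equation*}
The Cauchy--Schwarz inequality gives \eqref{eq:S} with the constant \eqref{eq:plate}, and equality holds for $u=(\omega_d^{-2/d}-|x|^2)_+^2$. On the unit sphere $\mathbb{S}^2$, we obtain $\kappa^2=(4\pi)^2/(192\pi^2)=1/12$.
\end{example}

\begin{example}[$H^2_1$ on the circle]
For $p=d=1$ and $s=2$, we have $S^{\geq0}=1/16$. The lower bound is attained by $u=(\frac12-|x|)_+$. Conversely, let $|\{u>0\}|\leq1$. Put $h=\frac1{16}-\frac12(x-\alpha)(\alpha'-x)$ on each component $(\alpha,\alpha')$ of $\{u>0\}$, and $h=\frac1{16}$ elsewhere. Then $|h|\leq\frac1{16}$ and $\int u_+\dd x=\int h\dd u''$. On the unit circle, Theorem \ref{th:one} therefore gives $\E e_n\sim\frac{\pi^2}4(\log n/n)^2$.
\end{example}

\section{Relations to Bayesian Monte Carlo}
In Bayesian cubature, the integrand is modeled as a Gaussian process and conditioned on its values at the nodes. Suppose that its covariance is the reproducing kernel of $H^s_2(\M)$, $s>d/2$. The posterior variance of the integral then equals $e_n^2$ for real weights, cf.~\cite{Briol,EGO}. It does not depend on the observed values, so all of its randomness comes from the nodes.

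By Theorem \ref{th:main}\,b), independent runs of Bayesian Monte Carlo report the same variance up to a relative error $O(n^{-c})$ with high probability. The theorem also quantifies the chance of an unusually wide credible interval. For $s=2$ on $\mathbb{S}^2$, where $\E e_n^2\asymp n^{-2}$, Example \ref{ex:plate} yields
\begin{equation*}
\lim_{n\to\infty}n^{-1/3}\log\Prob\big(e_n^2\geq\E e_n^2+tn^{-2}\big)=-(12\,t)^{1/3},\qquad t>0.
\end{equation*}

\section{Perspectives}
In the ranges covered by Theorems \ref{th:main} and \ref{th:one}, the reliability of re-weighted Monte Carlo integration is governed by a single Euclidean constant. We have evaluated it only in special cases, and we have not determined the worst shape of a hole in general, in particular for nonnegative weights. Our results do not cover $p=\infty$, real weights for $p=1$, or deviations of the size of the mean when $d/p<s\leq d/q$. The exponent $c$ in Theorem \ref{th:main} has not been optimized. We expect Gaussian fluctuations for sufficiently small deviations, and it would be interesting to locate the transition.

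\end{document}
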